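# Weighted One-Against-All Beyond the Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights halve the error bound of the one-against-all reduction on multiclass problems. We determine how much they can gain on multi-label problems whose distribution of label sets is known. Suppose that $k$ of the $n$ labels are correct, and that no label is correct with probability above $(1+o(1))k/n$. If the bound must hold for label sets of every size, and $k=o(n)$, the gain is at most $2+o(1)$. If it need only hold for sets of at most $k$ labels, the largest gain is $4\ell-2+o(1)$ whenever $n^{1-1/\ell}\ll k\ll n^{1-1/(\ell+1)}$ for a fixed integer $\ell\ge1$. Over all $k\le n/2$, it reaches $(4+o(1))\ln n/\ln\ln n$ and no more. We also find the limiting gain for random families of label sets in two ranges of family size, and relate the best bound for an arbitrary distribution to min-sum set cover.

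## Introduction

A one-against-all reduction asks a binary learner whether each of $n$ labels is correct, and uses the answers to name one correct label. Its *error efficiency* is the factor by which it can amplify the binary error rate, so smaller is better.

Beygelzimer, Langford, and Zadrozny (2005) improved this factor by weighting false negatives more heavily than false positives. With one correct label, their Weighted One-Against-All (WOA) reduction has efficiency about $n/2$ in place of $n-1$. With $k$ correct labels it has efficiency about $n/(k+1)$, while equal weights already give $n/k$. The benefit of weighting thus appears to vanish as $k$ grows. A later survey (Beygelzimer *et al.* 2015) states the same multiclass bound, and we know of no subsequent improvement to either bound for these binary problems. Output codes achieve a constant factor on multiclass problems (Dietterich & Bakiri 1995; Guruswami & Sahai 1999), but they pose different and possibly harder binary problems.

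WOA is indifferent to which labels occur together. Using such dependence is a central theme of multi-label learning (Dembczyński *et al.* 2012). Predictions have been decoded as corrupted codewords (Ferng & Lin 2011) and corrected to label combinations seen in training (Senge, del Coz, & Hüllermeier 2013). We ask what this information is worth for error efficiency when the binary problems are kept, but the weights and the decoder are arbitrary.

Define the *gain* as $n/k$ divided by the best achievable efficiency. Call a distribution on $k$-sets *balanced* if no label has probability above $(1+o(1))k/n$. We prove four results.

1. For balanced distributions with $k=o(n)$, a decoder that chooses among the labels answered "yes" gains at most $2+o(1)$. Every reduction that is valid for label sets of all sizes has such a decoder.
2. Reductions that are valid for all sets of at most $k$ labels can do better. Their largest gain on balanced distributions climbs through $2,6,10,14,\dots$, with steps at $k\asymp n^{1/2},n^{2/3},n^{3/4},\dots$. Its maximum over $k\le n/2$ is $(4+o(1))\ln n/\ln\ln n$. Weights are essential: equal weights gain at most $1+o(1)$ when $k=o(n)$, whatever the decoder.
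3. For $k=n^{\alpha+o(1)}$ with $0<\alpha<1$, random families of label sets give the same values. As the family grows, the gain descends through $\dots,10,6,2$, and then through plateaus at $\frac32,\frac43,\dots$ toward $1$.
4. For every distribution, a greedy ordering of the labels is within a factor 5, plus an additive constant, of the best reduction valid for all set sizes.

We first fix the model and prove the limit of two. We then give the new reduction and its matching lower bound. The remaining sections treat random families and arbitrary distributions.

## Basic Notions

An example is a pair $(x,Y)$, where $Y$ is a nonempty subset of $[n]=\{1,\dots,n\}$. A prediction errs if it lies outside $Y$. Each example generates the binary examples $(\langle x,y\rangle,I(y\in Y))$ for $y\in[n]$. On input $x$, a binary classifier $h$ *accepts* the set $Z=\{y:h(\langle x,y\rangle)=1\}$.

A *reduction* consists of weights $w_Y(y)\ge0$, fixed before training, and a randomized decoder $A$ that maps $Z$ to a label. Write $w_Y(S)=\sum_{y\in S}w_Y(y)$, and put

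$$\operatorname{loss}(Y,Z)=w_Y(Y\triangle Z),\qquad c(Y)=w_Y([n]).$$

The reduction is *sound on $Y$* if

$$\Pr[A(Z)\notin Y]\le\operatorname{loss}(Y,Z)\quad\text{for all }Z\subseteq[n].$$

It is *$k$-sound* if it is sound on every nonempty set of at most $k$ labels.

**From Weights to Error Rates** Let $D$ be a test distribution and $\pi$ its distribution of label sets. Costing (Zadrozny, Langford, & Abe 2003) resamples binary examples in proportion to their weights. The error rate of $h$ on the resampled distribution is $\epsilon=E_D[\operatorname{loss}]/E_\pi[c]$. Soundness on the support of $\pi$ therefore gives

$$\text{multi-label error}\le E_\pi[c]\cdot\epsilon .$$

We call $E_\pi[c]$ the *efficiency* on $\pi$.

Soundness on the support is only a normalization. Suppose a reduction guarantees error at most $C\epsilon$ for all $h$ and all $D$ with label distribution $\pi$. Take $x=Y$, and let $h$ be correct except at one $Y$, where it accepts an arbitrary $Z$. This shows that multiplying the weights by $C/E_\pi[c]$ makes the reduction sound on the support, with efficiency $C$.

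**Optimal Efficiency** For $\pi$ supported on sets of at most $k$ labels, let $\mathrm{OPT}_k(\pi)$ be the least efficiency of a $k$-sound reduction. The reduction may depend on $\pi$. Let

$$p(\pi)=\max_y\Pr_\pi[y\in Y].$$

Asymptotic statements concern sequences with $n\to\infty$, and $f\ll g$ means $f=o(g)$. A distribution on $k$-sets is balanced if $p(\pi)=(1+o(1))k/n$. The gain of any distribution on $k$-sets is $(n/k)/\mathrm{OPT}_k(\pi)$.

In this notation, Beygelzimer, Langford, and Zadrozny (2005, Theorems 2 and 4) show that WOA, with its weights divided by $n$, is $n$-sound. On $k$-sets its efficiency is $\frac{n+1}{k+1}-\frac kn$ if $n>k^2+k$, and $\frac n{k+1}$ otherwise. Its weights on $k$-sets are at most $1/k$, so equal weights $1/k$ are also sound on those sets and give efficiency $n/k$.

## The Limit of Two

We begin by showing that a substantial improvement needs both unequal weights and structure in the label sets.

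**Proposition 1.** (Baselines) *Let $\pi$ be a distribution on $k$-sets, $k<n$, and consider a reduction that is sound on its support.*

*(a) We have $E_\pi[w_Y(Y)]\ge1-p(\pi)$. If all weights are equal, the efficiency is at least $(1-p(\pi))n/k$.*

*(b) If $\pi$ is uniform on all $k$-sets, the efficiency is at least $\frac{n+1}{k+1}-\frac kn$.*

*Proof.* For (a), take $Z=\emptyset$. The loss is $w_Y(Y)$, and the decoder succeeds with probability at most $p(\pi)$.

For (b), let $|Z|=k+1$. No label lies in all the sets $Z\setminus\{z\}$ with $z\in Z$, so $\sum_{z\in Z}w_{Z\setminus\{z\}}(z)\ge1$. Summing over $Z$ shows that the mean weight outside $Y$ is at least $\binom n{k+1}/\binom nk=\frac{n-k}{k+1}$. Add the bound from (a). ∎

Thus WOA is exactly optimal on uniform $k$-sets when $n>k^2+k$. The next bound holds under any dependence among the labels.

**Theorem 2.** (Limit of two) *Suppose a reduction is sound on the support of $\pi$, and $A(Z)\in Z$ with probability one for every nonempty $Z$. Then, with $p=p(\pi)$,*

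$$E_\pi[c]\ge\frac1{2p}-\frac12 .$$

*In particular, this holds for every $n$-sound reduction.*

*Proof.* For distinct $Y,Y'$ in the support, let the classifier accept $Z=Y\triangle Y'$. The output belongs to exactly one of the two sets. Since $Y\triangle Z=Y'$ and $Y'\triangle Z=Y$, soundness gives

$$w_Y(Y')+w_{Y'}(Y)\ge1 .$$

Draw $Y,Y'$ independently from $\pi$. They coincide with probability at most $p$, so $(1-p)/2\le E[w_Y(Y')]\le p\,E_\pi[c]$.

An $n$-sound reduction has $A(Z)\in Z$ for nonempty $Z$ because $\operatorname{loss}(Z,Z)=0$. ∎

The adversary in this proof erases the labels on which the two sets agree. A decoder that can restore those labels escapes the argument.

## List One-Against-All

Call a family $\mathcal F$ of $k$-sets an *$(\ell,\lambda)$-family* if any $\ell$ or fewer members have a common label, and any two distinct members share at most $\lambda k$ labels. Given such a family, a decoder need not identify $Y$. It is enough to place $Y$ on a list of $\ell$ candidates and output a label common to the list.

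The List One-Against-All (LOA) reduction does this. It charges a false negative $4\ell-2$ times as much as a false positive.

**1 LOA-Train** (examples $S$, an $(\ell,\lambda)$-family $\mathcal F$, importance-weighted learner $B$)

1. Set $b=1/(1-2\ell\lambda)$ and $a=b/(4\ell-2)$.
2. For $Y\in\mathcal F$, set $w_Y(y)=b/k$ if $y\in Y$, and $w_Y(y)=a/k$ otherwise. For $Y\notin\mathcal F$, set every weight to 1.
3. Run $B$ on the examples $(\langle x,y\rangle,I(y\in Y),w_Y(y))$, for $(x,Y)\in S$ and $y\in[n]$.

**2 LOA-Test** (accepted set $Z$)

1. If $1\le|Z|\le k$, output a uniformly random label of $Z$ and stop.
2. Give each $Y\in\mathcal F$ a half-open interval of length $q(Y)=\max\{0,1-\operatorname{loss}(Y,Z)\}$. Lay these intervals end to end, starting at 0.
3. Draw $\theta$ uniformly from $[0,1)$. List the sets whose intervals contain one of $\theta,\theta+1,\dots,\theta+\ell-1$.
4. Output a label lying in every listed set, choosing it from $Z$ if possible.

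Steps 2 and 3 are systematic sampling (Madow 1949).

**Theorem 3.** (LOA error efficiency) *Let $\mathcal F$ be an $(\ell,\lambda)$-family with $2\ell\lambda<1$. Then LOA is $k$-sound, and every $Y\in\mathcal F$ has*

$$c(Y)=\frac1{1-2\ell\lambda}\left(1+\frac{n/k-1}{4\ell-2}\right).$$

*If $\ell=1$, LOA is $n$-sound.*

*Proof.* The formula is the sum of the weights.

Suppose $Y\notin\mathcal F$ and $|Y|\le k$. The loss is at least 1 unless $Z=Y$, in which case the output is correct.

Suppose $Y\in\mathcal F$ and $1\le|Z|\le k$. The error probability is

$$1-\frac{|Y\cap Z|}{|Z|}\le\frac{|Y\setminus Z|}{k}\le\operatorname{loss}(Y,Z).$$

For the remaining $Z$, it suffices to show that $\sum_{Y\in\mathcal F}q(Y)\le\ell$. Each $Y\in\mathcal F$ is then listed with probability $q(Y)$, so its error probability is at most $1-q(Y)\le\operatorname{loss}(Y,Z)$.

Take distinct $Y_1,\dots,Y_m\in\mathcal F$, where $1\le m\le4\ell-1$, and let $U$ be their union. Consider a label lying in exactly $d\ge1$ of them. If it is accepted, it contributes $a(m-d)/k$ to their total loss. Otherwise it contributes $bd/k$, which is at least $a(m-d)/k$ because $m-d\le4\ell-2$. The values of $d$ sum to $mk$ over $U$, so

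$$\sum_{i=1}^m\operatorname{loss}(Y_i,Z)\ge\frac{am(|U|-k)}k .$$

Also $|U|\ge mk-\binom m2\lambda k$, which gives $|U|-k\ge(m-1)k(1-2\ell\lambda)$. Hence

$$\sum_{i=1}^m\operatorname{loss}(Y_i,Z)\ge\frac{m(m-1)}{4\ell-2}.\tag{1}$$

At $m=4\ell-1$ the right side equals $m$, so fewer than $4\ell-1$ sets have loss below 1. If there are $m$ such sets, (1) gives

$$\sum_{Y\in\mathcal F}q(Y)\le\frac{m(4\ell-1-m)}{4\ell-2}\le\frac{2\ell(2\ell-1)}{4\ell-2}=\ell .$$

Finally, a listed set meets $Z$, since otherwise its loss would be at least $b\ge1$. For $\ell=1$ the output therefore lies in $Z$ whenever $Z\ne\emptyset$. This gives soundness on sets of every size outside $\mathcal F$. ∎

Taking $\ell=1$ and a partition of $[n]$ into $k$-sets shows that Theorem 2 is tight up to an additive 1. The constant $4\ell-2$ also appears in a lower bound for arbitrary decoders. The adversary accepts a union of label sets, as in the theory of superimposed codes (Kautz & Singleton 1964).

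**Theorem 4.** (Lower bound for all decoders) *Let $\pi$ be supported on sets of at most $k$ labels, and let $p=p(\pi)$. For every integer $\ell\ge1$, every reduction sound on the support of $\pi$ has*

$$E_\pi[c]\ge\frac{1-k(4p)^\ell}{(4\ell-2)\,p}.$$

*Proof.* Draw $Y_1,\dots,Y_{2\ell}$ independently from $\pi$, and let $Z$ be their union. The probability that some label lies in at least $\ell+1$ of them is at most

$$\binom{2\ell}{\ell+1}\sum_y\Pr[y\in Y]^{\ell+1}\le k(4p)^\ell .$$

Outside this event, every possible output misses at least half the sets. By symmetry,

$$\Pr[A(Z)\notin Y_1]\ge\tfrac12\bigl(1-k(4p)^\ell\bigr).$$

Given $Y_1$, there are no false negatives, and each label outside $Y_1$ is accepted with probability at most $(2\ell-1)p$. So the expected loss is at most $(2\ell-1)p\,E_\pi[c]$. Soundness completes the proof. ∎

**Theorem 5.** (Largest gain)

*(a) Fix $\ell\ge1$, and let $n^{1-1/\ell}\ll k\ll n^{1-1/(\ell+1)}$. Every balanced distribution has gain at most $4\ell-2+o(1)$, and some balanced distribution attains this.*

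*(b) For $k\le n/2$, every balanced distribution has gain at most $(4+o(1))\ln n/\ln\ln n$. Some balanced distribution with $k=\lceil n/\ln n\rceil$ attains this.*

*Proof.* The upper bound in (a) follows from Theorem 4, since $k^{\ell+1}/n^\ell\to0$.

For the upper bound in (b), put $L=\ln n/\ln\ln n$. If $n/k\le L$, Proposition 1(a) bounds the gain by $(2+o(1))L$. Otherwise, fix $\eta>0$ and apply Theorem 4 with $\ell=\lceil(1+\eta)L\rceil$. For large $n$ we have $k(4p)^\ell\le n(5/L)^\ell\to0$, so the gain is at most $(4+4\eta+o(1))L$.

One construction attains both bounds. Suppose that

$$\ell k\ll n\quad\text{and}\quad R:=\ell(en/k)^\ell\ll n.\tag{2}$$

Put $t=\lfloor\ell(n-R)/k\rfloor=(1+o(1))\ell n/k$ and $J=\binom{t-1}{\ell-1}$. Then $tJ=\ell\binom t\ell\le R$, so $J=o(k)$.

Create $\lfloor k/J\rfloor$ labels for each $\ell$-subset of $[t]$. Let $Y_i$ contain the labels of all subsets that include $i$, and pad it to size $k$ with fewer than $J$ private labels. This uses at most $tk/\ell+tJ\le n$ labels.

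The uniform distribution on $Y_1,\dots,Y_t$ has $p=\ell/t$, so it is balanced. The sets form an $(\ell,\lambda)$-family with $\lambda=(\ell-1)/(t-1)=O(k/n)$. By Theorem 3 and (2), the gain is at least $(1-o(1))(4\ell-2)$.

Condition (2) holds in (a). In (b), take $\ell=\lfloor\ln n/(\ln\ln n+2)\rfloor$. Then $\ell k/n\to0$ and $R\le\ell e^{-\ell}n=o(n)$. ∎

For a concrete example, let the labels be the points of a projective plane of order $q$, and let $Y$ be a uniformly random line. Here $n=q^2+q+1$ and $k=q+1$. WOA has efficiency $q+O(1)$. Theorems 2–4 give

$$\mathrm{OPT}_n=q/2+O(1),\qquad \mathrm{OPT}_k=q/6+O(1).$$

## Random Families

These gains do not require a designed family. In this section, fix $0<\alpha<1$, let $k=n^{\alpha+o(1)}$, and write $p=k/n$ and $N=\binom nk$. Draw $Y_1,\dots,Y_M$ independently and uniformly from the $k$-sets, and let $\pi$ be their empirical distribution. Define

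$$\gamma(\delta)=\min_{m\in\{2,3,\dots\}}\max\left\{\frac m{m-1},\ m(m-1)\delta\right\}.$$

This function is continuous and at most 2 on $(0,1]$.

**Theorem 6.** (Gain of a random family) *The gain of $\pi$ converges in probability to*

*(a) $4\ell-2$, if $\ln M=n^{\beta+o(1)}$ for a fixed $\beta>0$, and $\ell<\frac{1-\beta}{1-\alpha}<\ell+1$ for an integer $\ell\ge1$;*

*(b) $\gamma(1-\rho)$, if $M=N^{\rho+o(1)}$ for a fixed $0<\rho<1$.*

In (b), the gain stays at 2 until $\rho=2/3$. It falls linearly to $3/2$ at $\rho=3/4$, stays there until $\rho=7/8$, falls to $4/3$ at $\rho=8/9$, and so on.

A large family helps the adversary because it contains rare configurations. The next lemma measures this by the second moment method, which is also used to locate thresholds of random codes (Guruswami *et al.* 2020).

**Lemma 7.** *Fix integers $m\ge2$ and $r\ge1$. Let $Q$ be a distribution on $m$-tuples of $k$-sets, invariant under permutations of the labels and of the positions. Suppose that in every tuple of its support, the union has at most $k+s$ labels and every label is missing from at least $r$ sets. Let $L_j$ be the likelihood ratio of the first $j$ sets under $Q$ to $j$ independent uniform $k$-sets. If $L_j\le M^{j-1}/n^3$ everywhere for $2\le j\le m$, then with probability tending to one,*

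$$\mathrm{OPT}_k(\pi)\ge\left(\frac rm-o(1)\right)\frac{n-k}s .$$

*Proof.* For an ordered $m$-tuple $I$ of distinct indices, let $Z_I$ be the union of its sets and $L(I)$ their likelihood ratio $L_m$. Let $X_i$ be the average of $L(I)$ over tuples starting with $i$. For $y\notin Y_i$, let $X_{i,y}$ be the corresponding average of $L(I)\mathbf 1[y\in Z_I]$. Label symmetry gives

$$E[X_i\mid Y_i]=1,\qquad E[X_{i,y}\mid Y_i]\le\frac s{n-k}.$$

Condition on $Y_i$, and consider two summands of either average whose tuples share $j$ indices, including $i$. If $j=1$, they are independent. If $j\ge2$, they are independent given the shared sets, and each has conditional mean at most $L_j$ evaluated on those sets. Their covariance is thus at most $E[L_j^2\mid Y_i]\le\max L_j$, because $E[L_j\mid Y_i]=1$. Such pairs form an $O(M^{1-j})$ fraction of all pairs. Each average therefore has conditional variance $O(n^{-3})$.

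By Cauchy–Schwarz and Markov's inequality, with probability tending to one,

$$\frac1M\sum_iX_i=1+o(1),\qquad
\frac1M\sum_i\sum_{y\notin Y_i}\Bigl(X_{i,y}-\frac s{n-k}\Bigr)_+=o(1).\tag{3}$$

Now take any $k$-sound reduction. Capping its weights at 1 preserves soundness, so assume they are capped. Whenever $L(I)>0$, soundness gives $\sum_{i\in I}w_{Y_i}(Z_I\setminus Y_i)\ge r$. Multiply by $L(I)$, average over $I$, and use symmetry of the positions. With (3), this yields

$$\frac rm-o(1)\le\frac1M\sum_i\sum_{y\notin Y_i}w_{Y_i}(y)X_{i,y}\le\frac s{n-k}E_\pi[c]+o(1).\qquad∎$$

*Proof of Theorem 6(a).* The assumptions give $np^{\ell+1}+\ln n\ll\ln M\ll np^\ell\le k$.

*The reduction.* Fix a small $\lambda>0$. Two random sets share more than $\lambda k$ labels with probability at most $2^kp^{\lambda k}=o(M^{-2})$.

A random $k$-set contains fewer than $pv/2$ of $v$ given labels with probability at most $e^{-pv/8}$. This is Chernoff's bound, which holds for sampling without replacement (Hoeffding 1963). Applying it successively, $\ell$ random sets have empty intersection with probability $e^{-\Omega(np^\ell)}=o(M^{-\ell})$.

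So the sample is an $(\ell,\lambda)$-family with probability tending to one. Apply Theorem 3 and let $\lambda\to0$.

*The lower bound.* Let $\mathcal E$ be the event that no label lies in more than $\ell$ of $2\ell$ independent uniform $k$-sets. To estimate its probability, consider an auxiliary process. It draws the $j$th set uniformly among those avoiding $D_j$, the set of labels already used $\ell$ times.

Always $|D_j|\le2k$. For large $n$, a given label therefore enters each set with conditional probability at most $2p$, so $E|D_j|=O(np^\ell)$. Changing measure and applying Jensen's inequality gives

$$\Pr[\mathcal E]=E\prod_j\frac{\binom{n-|D_j|}k}{N}\ge E\exp\Bigl(-2p\sum_j|D_j|\Bigr)\ge e^{-O(np^{\ell+1})},$$

where the expectations refer to the auxiliary process.

Let $Q$ be the distribution of $2\ell$ independent uniform sets conditioned on $\mathcal E$. Then $L_j\le1/\Pr[\mathcal E]=M^{o(1)}$, and also $n^3=M^{o(1)}$. Lemma 7 with $m=2\ell$, $r=\ell$ and $s=(2\ell-1)k$ completes the proof. ∎

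*Proof of Theorem 6(b).* Put $\delta=1-\rho$. We use the estimates $2^{O(k)}=N^{o(1)}$ and $\binom{n-O(k)}s=N^{s/k+o(1)}$ for $s=\Theta(k)$.

*The lower bound.* Fix $m\ge2$ and $\delta<\delta_1<1$. Take $m$ disjoint blocks of $u$ labels each. Let the $i$th set consist of all blocks except the $i$th, together with $d=k-(m-1)u$ private labels. Every label is missing from at least one set. Any $j\ge2$ of the sets have a union of size $k+s_j$, where $s_j=u+(j-1)d$.

As $u$ ranges from 0 to $k/(m-1)$, the value $s_m$ ranges from $(m-1)k$ to $k/(m-1)$. We can thus choose an integer $u$ with

$$s_m=k\max\left\{\frac1{m-1},\ (m-1)\delta_1\right\}+O(1).$$

Then $s_j\ge\frac{j-1}{m-1}s_m\ge(j-1)\delta_1k-O(1)$.

Let $Q$ apply a uniformly random permutation of the labels to this configuration. Its first $j$ sets are uniform on at least $N\binom{n-k}{s_j}$ tuples, as we see by choosing the first set and then the union. Hence

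$$L_j\le N^{(j-1)(1-\delta_1)+o(1)}\le M^{j-1}/n^3$$

for large $n$. Lemma 7 with $r=1$ bounds the gain by $\max\{\frac m{m-1},m(m-1)\delta_1\}+o(1)$. Choose the best $m$ and let $\delta_1\downarrow\delta$.

*The reduction.* Fix $0<\delta_0<\delta$ and $0<\eta<1$, and let $m_0=\lceil1+3/\delta_0\rceil$. Call an index *bad* if it belongs to a collection of $m$ indices, $2\le m\le m_0$, whose sets have a union smaller than $k+(m-1)\delta_0k$. Otherwise call the index and its set *good*.

For a given index and a given $m$, put $s=\lceil(m-1)\delta_0k\rceil$. A union bound over the other indices and $s$ additional labels bounds the probability of such a collection by

$$M^{m-1}\binom ns\left(\frac{2^{k+s}}N\right)^{m-1}=N^{-(m-1)(\delta-\delta_0)+o(1)}.$$

So the fraction of bad indices is $o(1/n)$ with probability tending to one.

Give each good set weight $b/k$ on its own labels and $a/k$ on the others, where

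$$a=\frac1{(1-\eta)\gamma(\delta_0)}\ge\frac12,\qquad b=\frac{m_0}{\eta\delta_0}\ge1 .$$

Give all other sets unit weights. The efficiency is then $(a+o(1))n/k$. It remains to find a decoder that makes these weights $k$-sound.

For $1\le|Z|\le k$, output a uniform label of $Z$. As in Theorem 3, this handles those $Z$, and it also handles all sets of at most $k$ labels that have unit weights.

Fix any other $Z$, and call a good set *live* if its loss is below 1. Only live sets constrain the decoder. If $U$ is the union of at most $m_0$ live sets, then $|U\setminus Z|<m_0k/b=\eta\delta_0k$. Each $Y$ among them therefore satisfies

$$|U|-k\le|Z\setminus Y|+\eta\delta_0k<3k.\tag{4}$$

But $m_0$ good sets have $|U|-k\ge3k$, so the number $m$ of live sets is less than $m_0$. If a label lies in all of them, output it.

Otherwise $m\ge2$, and their union $U$ has size $(1+\sigma)k$ with $\sigma\ge(m-1)\delta_0$. By (4), every live set has loss at least

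$$a(\sigma-\eta\delta_0)\ge\sigma/\gamma(\delta_0).$$

Choose the output distribution that minimizes the largest probability of missing a live set. Call this probability $1/v$. We need $v\sigma\ge\gamma(\delta_0)$.

A uniform label of $U$ shows that $1/v\le\sigma/(1+\sigma)$. So $v>1$, and with $j=\lceil v\rceil\ge2$,

$$v\sigma\ge\frac v{v-1}\ge\frac j{j-1}.$$

We also claim that $v(m-1)\ge j(j-1)$. There are two cases.

- Every $m-1$ of the live sets share a label. Mixing these $m$ labels uniformly misses each set with probability $1/m$. This is optimal, since every label misses some live set. Thus $v=j=m$.
- Some $m-1$ of the live sets have no common label. Then $v\le m-1$, so $m-1\ge j$, while $v>j-1$.

The claim follows in both cases, and gives $v\sigma\ge j(j-1)\delta_0$. The two bounds on $v\sigma$ show that $v\sigma\ge\gamma(\delta_0)$. Letting $\eta\downarrow0$ and $\delta_0\uparrow\delta$ finishes the proof. ∎

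## Arbitrary Distributions

When label frequencies differ, $n/k$ is no longer the right benchmark. Order the labels greedily: each next label is one that is most likely to be correct given that all earlier labels are wrong. Let $T(Y)$ be the position of the first label of $Y$, and let $G=E_\pi[T]$.

This is the greedy algorithm for min-sum set cover. Feige, Lovász, and Tetali (2004) proved that it is within a factor 4 of the best ordering. We borrow their idea of spreading its cost over the covered mass in order to compare it with every reduction.

**Theorem 8.** (Greedy error efficiency) *Let $\pi$ be any distribution on nonempty sets of at most $k$ labels, and let $\ell$ be the least positive integer with $\ell^\ell\ge2k$. Then*

$$\mathrm{OPT}_n(\pi)\le G\le5\,\mathrm{OPT}_n(\pi)+3,\qquad G\le20\ell\,(\mathrm{OPT}_k(\pi)+1).$$

*Proof.* Give weight 1 to the first $T(Y)$ labels and 0 to the rest. Output the first accepted label, or any label if none is accepted. Zero loss implies a correct output, so this reduction is $n$-sound with efficiency $G$.

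Conversely, fix a reduction. Set $\Lambda=2$ in the $n$-sound case and $\Lambda=8\ell$ in the $k$-sound case. Every distribution $\nu$ on the support of $\pi$ satisfies

$$E_\nu\bigl[c+\tfrac12\bigr]\ge\frac1{\Lambda\,p(\nu)}.\tag{5}$$

In the first case this is Theorem 2. In the second it follows from Theorem 4 if $p(\nu)\le1/(4\ell)$, and otherwise the right side is below $1/2$.

Represent $Y$ as a function $Y(u)$ of a uniform $u\in(0,1]$, with $T(Y(u))$ nonincreasing. Put $R_t=\Pr[T\ge t]$, and let $g(u)=R_t-R_{t+1}$ for $u\in(R_{t+1},R_t]$. By the greedy choice, any label belongs to $Y(v)$ for a set of $v\le u$ of measure at most $g(u)$. Applying (5) to $v$ uniform on $(u/4,u]$ gives

$$\int_{u/4}^u\bigl(c(Y(v))+\tfrac12\bigr)\,dv\ge\frac{9u^2}{16\Lambda\,g(u)} .$$

Divide by $u$ and integrate over $(0,1]$:

$$(\ln4)\bigl(E_\pi[c]+\tfrac12\bigr)\ge\frac9{16\Lambda}\sum_t\frac{R_t+R_{t+1}}2=\frac9{16\Lambda}\bigl(G-\tfrac12\bigr).$$

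Since $\frac{16}9\ln4<\frac52$, both bounds follow. ∎

The factor $\ell=(1+o(1))\ln k/\ln\ln k$ has the right order. The distribution in Theorem 5(b) has $\mathrm{OPT}_k\to\infty$, and Theorem 2 gives $G\ge(1-o(1))n/(2k)$. For that distribution, $G/\mathrm{OPT}_k\ge(2-o(1))\ln k/\ln\ln k$.

## Discussion

**Summary** On balanced distributions with $k=o(n)$, the factor of two found by Beygelzimer, Langford, and Zadrozny is asymptotically the most that a decoder choosing among accepted labels can gain. When the number of correct labels is capped at $k$, a decoder can sometimes infer that a rejected label is the safest answer. With weights chosen for that decoder, the largest gain rises in steps of four and peaks at $(4+o(1))\ln n/\ln\ln n$.

**Limitations** These are bounds on error rates, not on regret. As with WOA, changing the weights changes the binary distribution, so a smaller efficiency need not give a smaller test error with a particular learner. LOA must know the family $\mathcal F$ and scan it at test time. We have not determined the largest gain throughout the windows $k=\Theta(n^{1-1/\ell})$ for $\ell\ge2$, the boundary cases of Theorem 6, or the best constants in Theorem 8.
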